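# How Gaussian Is Too Gaussian? Sharp thresholds and uniform validity for the bootstrap diagnostic in non-Gaussian Structural Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Junare (2026) checks identification in a non-Gaussian SVAR by testing whether bootstrap replications of the maximum likelihood impact matrix are normal. The theory treats fixed distributions and assumes a convergence rate for the bootstrap. For Normal-inverse Gaussian shocks, we determine the behavior of this diagnostic at every strength of identification. Let $T$ be the sample size, $M$ the number of replications, $\ell\to\infty$ the block length, and $\kappa$ the distance from normality of the second most Gaussian shock. The diagnostic has its null limit if and only if $M(\ell+\kappa^{-4})/T\to0$, and it diverges if and only if this ratio diverges. If $M\ell/T\to0$, its outcome is asymptotically independent of the data uniformly over the parameter space, and Wald inference after acceptance is asymptotically exact. A quadratic correction of the replications moves the boundary of acceptance from $\kappa\asymp T^{-1/4}$ to $\kappa\asymp T^{-1/2}$, which no test can improve.

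## 1. Introduction

How far from Gaussian must the shocks of a structural vector autoregression (SVAR) be before standard inference can be trusted? Independent shocks are identified up to sign and order when at most one is Gaussian (Comon, 1994). The impact matrix can then be estimated by non-Gaussian maximum likelihood (NGML; Lanne et al., 2017). This condition is qualitative, and a model can satisfy it while two of its shocks are almost Gaussian.

Junare (2026) proposes to check identification by comparing $M$ bootstrap replications of the NGML impact matrix with the normal distribution. The main result of that paper (its Proposition 3.1) concerns two fixed situations. With at most one Gaussian shock, the statistic is asymptotically normal given the data if $MT^{-2\rho}\to0$. With two or more, it diverges. Both the validity of the two-step bootstrap and its rate $T^{-\rho}$ enter as assumptions (Conditions BV and B.1 there), and $\rho=1/2$ is maintained. Nearly Gaussian shocks are examined by simulation.

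We strengthen this result in three ways. Identification strength is measured by $\kappa$, which is proportional to the second smallest value of $|\text{skewness}|+\text{excess kurtosis}$ among the shocks, up to bounded factors. It may depend arbitrarily on $T$.

*First*, we derive from the model the exact order of the distance between the bootstrap distribution and the normal. It is $\min\{1,\sqrt{(\ell+\kappa^{-4})/T}\}$, where $\ell\to\infty$ is the block length. This gives necessary and sufficient conditions for the null limit and for divergence. It also shows that, for the recommended $\ell\asymp T^{1/4}$, the correct exponent is $\rho=3/8$.

*Second*, we show that the absence of pre-testing bias is uniform. Pointwise results can conceal large distortions near the boundary between two hypotheses (Leeb and Pötscher, 2005). Here there are none. Along any sequence of models, identified or not, on which the probability of acceptance stays away from zero, the studentized estimator is asymptotically standard normal given acceptance.

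*Third*, we improve the diagnostic itself. The original statistic rejects whenever $T\kappa^4$ is bounded, although the estimator is consistent as soon as $T\kappa^2\to\infty$. The gap comes from the curvature of the orthogonal group, and adding one quadratic term to each replication closes it. The resulting boundary is optimal among all tests.

Diagnosing an approximation from the bootstrap distribution goes back to Beran (1997). The joint limit in $M$ and $T$, and its link to pre-testing, are developed by Angelini et al. (2024) and Cavaliere et al. (2025), whose general theorem takes the bootstrap rate as an input. Nordhausen et al. (2017) and Guay (2021) test the number of Gaussian components at fixed distributions, and Hoesch et al. (2024) give inference that is robust to near-Gaussianity. The $T^{-1/2}$ boundary for recovering a mixing matrix appears in Sokol et al. (2014). A $T^{1/4}$ threshold and the role of curvature are familiar from nonlinear minimum distance problems (Antoine and Renault, 2012; Andrews and Mikusheva, 2016).

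Section 2 studies the estimator and its bootstrap distribution. Section 3 contains the results on the diagnostic, and Section 4 concludes. Regularity conditions are in Appendix A and proofs in Appendix B.

## 2. Identification in non-Gaussian SVARs

Consider the $n$-variate VAR($p$) with intercept

$$y_t=\Pi\mathbf Y_t+u_t,\qquad u_t=B_0\varepsilon_t,\qquad \mathbf Y_t=(1,y_{t-1}',\dots,y_{t-p}')'. \tag{2.1}$$

**Assumption 2.1.** The VAR is stable and $B_0$ is nonsingular.

**Assumption 2.2.** The vectors $\varepsilon_t$ are i.i.d. Their components are independent with mean zero and unit variance, and each is Normal-inverse Gaussian (NIG) or Gaussian.

Any number of shocks may be Gaussian. Let $\mathcal P$ be the class of processes satisfying these assumptions and the compactness conditions of Appendix A.1. **All limits below are taken along an arbitrary sequence in $\mathcal P$.**

### 2.1. NGML estimation

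We index the standardized $NIG(\alpha,\gamma,\delta,\mu)$ law (Barndorff-Nielsen, 1997) by $\theta=(g,\tau)$, where $\tau=1/(\delta\sqrt{\alpha^2-\gamma^2})$ and $g=\sqrt\tau\,\gamma/\alpha$. Its third and fourth cumulants are

$$c_3(\theta)=3g,\qquad c_4(\theta)=3\tau+12g^2. \tag{2.2}$$

With $s=(1+2gx+\tau x^2)^{1/2}$, its density satisfies

$$\log f(x;\theta)=-\tfrac12\log2\pi-\frac{x^2}{1+gx+s}-\tfrac32\log s+\log k\Big(\frac{\tau-g^2}{s}\Big), \tag{2.3}$$

where $k(z)=\Gamma(3/2)^{-1}\int_0^\infty e^{-u}\{u(1+uz/2)\}^{1/2}du$. The Gaussian law is $\theta=0$. The shape scores there are multiples of the third and fourth Hermite polynomials (compare Mencía and Sentana, 2012), so the information about the shape is nonsingular in these coordinates.

Given least squares residuals $\hat u_t$, the NGML estimator $(\hat B_T,\hat\theta_T)$ is any measurable global maximizer of

$$-\log|\det B|+T^{-1}\sum_{t=1}^T\sum_{j=1}^n\log f(e_j'B^{-1}\hat u_t;\theta_j),$$

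where $e_j$ is the $j$th unit vector. Let $\theta_{0j}$ be the true shapes and define

$$a_j=|\theta_{0j}|,\qquad \kappa=\text{the second smallest of }a_1,\dots,a_n .$$

The null hypothesis $\mathcal H_0$ of Junare (2026) is a fixed process with $\kappa>0$. The alternative $\mathcal H_1$ is $\kappa=0$. We set $1/0=\infty$.

### 2.2. Consistency and asymptotic normality

With expectations under $f(\cdot;\theta)$, define

$$\eta=-\partial_x\log f-x,\qquad \mathbf s=(-1-x\,\partial_x\log f,\ \partial_g\log f,\ \partial_\tau\log f)',\qquad \mathcal I(\theta)=\mathbb E\,\mathbf s\mathbf s',$$

$$\iota(\theta)=\mathbb E\eta^2,\qquad\lambda(\theta)=\mathcal I(\theta)^{-1}e_1,\qquad \omega(\theta)=\operatorname{Var}\{\lambda'\mathbf s-x\,\mathbb E\lambda'\partial_x\mathbf s\}.$$

Let $\mathcal J(\theta)$ be the $n^2\times n^2$ matrix of the following quadratic form in $\operatorname{vec}X$:

$$\sum_i\frac{X_{ii}^2}{\omega(\theta_i)}+\sum_{i<j}\big\{(X_{ij}+X_{ji})^2+\iota(\theta_i)X_{ij}^2+\iota(\theta_j)X_{ji}^2\big\}. \tag{2.4}$$

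We studentize with the plug-in estimator of the inverse asymptotic covariance,

$$\hat\Sigma^{-1}=(I\otimes\hat B_T^{-1})'\mathcal J(\hat\theta_T)(I\otimes\hat B_T^{-1}).$$

Its positive semidefinite square root $\hat\Sigma^{-1/2}$ is defined even when it is singular. Put $Q_T=\hat\Sigma^{-1/2}T^{1/2}\operatorname{vec}(\hat B_T-B_0)$.

**Proposition 2.1.**

*(i) Up to a signed permutation of the shocks, $\hat\theta_T-\theta_0=O_p(T^{-1/2})$, and column $j$ of $\hat B_T-B_0$ is $O_p(T^{-1/2}/\max\{a_j,\kappa\})$.*

*(ii) Suppose $T\kappa^2\to\infty$. Then $Q_T\xrightarrow{d}\mathcal N(0,I_{n^2})$ if and only if $T\kappa^4\to\infty$.*

*Proof.* See Appendix B.1.

**Remark 2.1.** The rotation between the two most Gaussian shocks is estimated with an error of order $1/(\sqrt T\kappa)$. A small rotation leaves its tangent line by the square of its angle, here $1/(T\kappa^2)$. It does so in directions that the covariance of $u_t$ determines to order $T^{-1/2}$. The two orders meet at $T\kappa^4\asymp1$.

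### 2.3. Bootstrap inference

Let $\hat B_T^*$ be the estimator under the residual-based moving block bootstrap of Appendix A.2, with block length $1\le\ell=O(T^{1/3})$. Let $\hat G_T^*$ be the conditional distribution function of

$$Q_T^*=\hat\Sigma^{-1/2}T^{1/2}\operatorname{vec}(\hat B_T^*-\hat B_T),$$

and let $\Phi$ be that of $Z\sim\mathcal N(0,I_{n^2})$. Define

$$\Delta_T=\sup_x|\hat G_T^*(x)-\Phi(x)|,\qquad r_T=\min\Big\{1,\ \frac1{\sqrt T\kappa^2}+\sqrt{\frac\ell T}\Big\}.$$

**Proposition 2.2.** *We have $\Delta_T=O_p(r_T)$. If $\ell+\kappa^{-4}\to\infty$, then also $r_T=O_p(\Delta_T)$.*

*Proof.* See Appendix B.2.

**Remark 2.2** (The rate $\rho$). Under $\mathcal H_0$, the proposition proves Condition B.1 of Junare (2026). The exponent is $\rho=1/2$ for the i.i.d. bootstrap, $\ell=1$. For $\ell\asymp T^{1/4}$ it is exactly $3/8$. The lower bound then comes from the underweighting of the ends of the sample, a known feature of moving blocks (Lahiri, 2003). Its proof applies to any consistent covariance estimator, including the sandwich estimator used in that paper.

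## 3. Bootstrap Diagnostic

Let $\hat G^*_{T,M}$ be the empirical distribution function of $M$ conditionally independent copies of $Q_T^*$. Define

$$\mathbb D_{T,M}=M^{1/2}(\hat G^*_{T,M}-\Phi),\qquad \mathcal T_{T,M}=\sup_x|\mathbb D_{T,M}(x)|.$$

Junare's statistic is $d^*_{T,M}(x)=\hat\Omega_T^{-1/2}(x)\mathbb D_{T,M}(x)$. We take $\hat\Omega_T=\hat G^*_{T,M}(1-\hat G^*_{T,M})$, so that $\sup_x|d^*_{T,M}(x)|\ge2\mathcal T_{T,M}$.

Let $\mathbb B$ be the centered Gaussian process with covariance $\Phi(x\wedge y)-\Phi(x)\Phi(y)$, and let $c_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\sup|\mathbb B|$. The diagnostic is $\phi_{T,M}=\mathbf 1(\mathcal T_{T,M}>c_{1-\alpha})$.

**Proposition 3.1** (Sharp threshold). *Let $T,M\to\infty$ and put $\Lambda_T=M(\ell+\kappa^{-4})/T$.*

*(i) If $\Lambda_T\to0$, then $\mathbb D_{T,M}\xrightarrow{d^*}_p\mathbb B$ in the supremum norm. Hence $d^*_{T,M}(x)\xrightarrow{d^*}_p\mathcal N(0,1)$ for every $x$, and $\mathbb P^*(\phi_{T,M}=1)\xrightarrow{p}\alpha$.*

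*Suppose further that $\ell+\kappa^{-4}\to\infty$.*

*(ii) If $\Lambda_T\to\infty$, then $\mathcal T_{T,M}\xrightarrow{p}\infty$.*

*(iii) Conversely, $\mathbb D_{T,M}\xrightarrow{d^*}_p\mathbb B$ only if $\Lambda_T\to0$, and $\mathcal T_{T,M}\xrightarrow{p}\infty$ only if $\Lambda_T\to\infty$.*

*Proof.* See Appendix B.3.

Part (ii) covers $\mathcal H_1$, and also the drift $\kappa\asymp T^{-1/2}$ simulated by Junare (2026). With that paper's choices $M\asymp T^{3/5}$ and $\ell\asymp T^{1/4}$, the transition occurs at $\kappa\asymp T^{-1/10}$. The next result holds on both sides of the transition and within it.

**Proposition 3.2** (Uniform absence of pre-testing bias). *Let $M\to\infty$ and $M\ell/T\to0$. Then*

$$\sup_{\mathcal P}\ \mathbb E\,\big|\mathbb P^*(\phi_{T,M}=0)-\mathbb P(\phi_{T,M}=0)\big|\to0, \tag{3.1}$$

$$\sup_{\mathcal P}\ \sup_{S\text{ convex}}\big|\mathbb P(Q_T\in S,\ \phi_{T,M}=0)-\mathbb P(Z\in S)\,\mathbb P(\phi_{T,M}=0)\big|\to0. \tag{3.2}$$

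*Proof.* See Appendix B.4.

In particular, Wald ellipsoids for $B_0$ have asymptotically exact coverage given acceptance, whenever the probability of acceptance stays away from zero. The tuning condition does not involve $\kappa$.

We now remove the curvature described in Remark 2.1. For an $n\times n$ matrix $E$ with Frobenius norm $\|E\|$, let $\bar E=E/\max\{1,2\|E\|\}$ and define

$$\mathcal C(E)=E+\tfrac12\bar E'\bar E,\qquad \tilde Q(B)=\hat\Sigma^{-1/2}T^{1/2}\operatorname{vec}\big\{\hat B_T\,\mathcal C(\hat B_T^{-1}B-I)\big\}.$$

Let $\tilde\phi_{T,M}$ be the diagnostic computed from $\tilde Q(\hat B_T^*)$ in place of $Q_T^*$, with the same critical value.

**Proposition 3.3** (An optimal diagnostic). *Let $T,M\to\infty$.*

*(i) If $M(\ell+\kappa^{-2})/T\to0$, the conclusions of Proposition 3.1(i) hold for the corrected diagnostic.*

*(ii) If $T\kappa^2=O(1)$, then $\mathbb P(\tilde\phi_{T,M}=1)\to1$.*

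*(iii) The set $CS=\{B:|\tilde Q(B)|^2\le\chi^2_{n^2,1-\alpha'}\}$ has limiting coverage $1-\alpha'$ whenever $T\kappa^2\to\infty$. Moreover, $\limsup_T\sup_{\mathcal P}\mathbb P(\tilde\phi_{T,M}=0,\ B_0\notin CS)\le\alpha'$.*

*(iv) If the rejection probability of any sequence of tests tends to one uniformly on $\mathcal H_1$, then it tends to one whenever $T\kappa^2=O(1)$.*

*Proof.* See Appendix B.5.

Given any $m_T\to\infty$, a slowly growing $M$ therefore gives the corrected diagnostic size $\alpha$ uniformly on $\{T\kappa^2\ge m_T\}$. By (iv), no uniformly consistent test achieves this for bounded $m_T$. The uncorrected diagnostic rejects whenever $T\kappa^4=O(1)$, however slowly $M$ grows.

## 4. Conclusion

The bootstrap diagnostic is governed by the ratio $M(\ell+\kappa^{-4})/T$. Passing it justifies Wald inference uniformly over the model, and a quadratic correction extends its range to the limit of what any test can distinguish. These results are asymptotic and concern correctly specified NIG shocks and the distribution-function statistic. We make no claim about the Doornik–Hansen and Jarque–Bera versions, or about the necessity of the bound on $M$ in Proposition 3.3(i).

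## Appendix A. Preliminaries

Stars denote probabilities and moments given the data, and $\xrightarrow{d^*}_p$ denotes conditional weak convergence in probability. Unstarred probabilities refer to the joint law of the data and the bootstrap draws. We write $Ph=\int h\,dP$. Constants $c,C>0$ are uniform over $\mathcal P$. It suffices to prove each limit statement along a further subsequence of any subsequence, and we pass to subsequences freely. We abbreviate

$$w=\frac1{\sqrt T\kappa},\qquad v=\frac1{\sqrt T\kappa^2},\qquad b=\sqrt{\frac\ell T}.$$

### A.1. Regularity conditions

1. The integers $n\ge2$ and $p$ are fixed, and $\Pi$ lies in a compact set of stable coefficient matrices. The initial values are independent of $(\varepsilon_t)_{t\ge1}$, and each of their moments is bounded by a fixed constant. A stationary start is allowed.
2. Each shape is estimated over $\Theta=\{g^2\le\bar c\tau,\ \tau\le\bar\tau\}$. The true shapes satisfy $g^2\le c_\circ\tau$ and $\tau\le\tau_\circ$, where $0<c_\circ<\bar c<1$ and $0<\tau_\circ<\bar\tau$.
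3. The impact matrix is estimated over $\mathcal B=\{B:\|B\|,\|B^{-1}\|\le\bar b\}$. A normalization is an open set $\mathcal O$ containing at most one signed column permutation of each matrix, as in Lanne et al. (2017). Estimates are reported in $\mathcal O$ whenever possible. The matrix $B_0$ lies in a compact subset of $\mathcal O\cap\operatorname{int}\mathcal B$.

### A.2. Residual-based moving block bootstrap algorithm

The algorithm is that of Brüggemann et al. (2016).

1. Draw $L=\lceil T/\ell\rceil$ blocks $(i+1,\dots,i+\ell)$ with independent starting points $i$, uniform on $\{0,\dots,T-\ell\}$. Concatenate them and keep the first $T$ dates $I_1,\dots,I_T$.
2. If $t$ has position $j$ in its block, set $u_t^*=\hat u_{I_t}-\bar u_j$, where $\bar u_j=(T-\ell+1)^{-1}\sum_{i=0}^{T-\ell}\hat u_{i+j}$.
3. Generate $y_t^*=\hat\Pi\mathbf Y_t^*+u_t^*$ from zero initial values. Compute the least squares estimate $\hat\Pi^*$, its residuals $\hat u_t^*$, and the NGML estimate $\hat B_T^*$.

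### A.3. Results used

**(R1)** For martingale differences $d_t$ in a Hilbert space and $m\ge2$, $\|\sum d_t\|_{L^m}^2\le C_m\sum\|d_t\|_{L^m}^2$ (Pinelis, 1994).

**(R2)** If a sum of independent centered vectors $X_i\in\mathbb R^k$ has identity covariance, its law differs from the standard normal on convex sets by at most $C_k\sum\mathbb E|X_i|^3$ (Bentkus, 2005).

**(R3)** Let $G_M$ be the empirical distribution function of $M$ draws from $G$. Then $\sqrt M\sup|G_M-G|=O_p(1)$ uniformly in $G$. If $G$ varies with $M$ and tends uniformly to $\Phi$, then $\sqrt M(G_M-G)$ converges weakly to $\mathbb B$ (van der Vaart and Wellner, 1996, Sections 2.8 and 2.14).

**(R4)** A nonzero centered Gaussian law on a separable Banach space is equivalent to its translates by Cameron–Martin vectors. It charges every ball centered at such a vector, and the norm has no atoms under it (Bogachev, 1998, Chapters 2–4).

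**(R5)** In Frobenius norm, $\|(N'N)^{1/2}-(N_0'N_0)^{1/2}\|\le\sqrt2\|N-N_0\|$ (Araki and Yamagami, 1981).

## Appendix B. Proofs

### B.1. Proof of Proposition 2.1

A family of smooth functions of $x$ has *size $t$* if each partial derivative, including that of order zero, is bounded by $t$ times a fixed polynomial in $|x|$.

**Lemma B.1** (The NIG family). *Uniformly on $\Theta$:*

*(a) $\log f$ and each of its $\theta$-derivatives have size one, and $f(x;\theta)\le Ce^{-c|x|}$.*

*(b) $\eta$ has size $|\theta|$, $\mathbb E\eta=\mathbb Ex\eta=0$, $\mathbb E\partial_x\eta=\iota\asymp|\theta|^2$, and $|\nabla\iota|\le C|\theta|$.*

*(c) $\mathcal I$ is nonsingular, $\omega$ is smooth and bounded away from zero, $\lambda_2=O(|g|)$ and $\lambda_3=O(\tau)$.*

*Proof.* (a) Standardization gives $\alpha=\sqrt\tau/(\tau-g^2)$, $\gamma=g/(\tau-g^2)$, $\delta=\sqrt{\tau-g^2}/\tau$ and $\mu=-g/\tau$. The Bessel function in the NIG density is $K_1(z)=\sqrt{\pi/(2z)}\,e^{-z}k(1/z)$, evaluated at $z=s/(\tau-g^2)$. The total exponent is $(1+gx-s)/(\tau-g^2)=-x^2/(1+gx+s)$, and (2.3) follows.

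Put $t=g/\sqrt\tau$ and $y=\sqrt\tau x+t$. Then $s^2=1-t^2+y^2$ and $1+gx=1-t^2+ty$. Hence both $s^2$ and $1+gx+s$ are at least $1-\bar c$. Since $k\ge1$ is smooth on $[0,\infty)$, (a) follows from (2.3). As $\Theta$ is convex, Taylor's theorem applies on all of it.

(b) The size bound holds because $\eta(\cdot;0)=0$. Integration by parts gives $\mathbb E[(x+\eta)h]=\mathbb E\partial_xh$. Taking $h=1,x,\eta$ gives the identities. Taking $h=x^2,x^3$ gives $\mathbb E\eta x^2=-c_3$ and $\mathbb E\eta x^3=-c_4$, so $\iota\ge c|\theta|^2$ by Cauchy–Schwarz and (2.2). The bound on $\nabla\iota$ follows by differentiating $\int\eta^2f$.

(c) The matrix $\mathbb E[(x^2,x^3,x^4)'\mathbf s']$ is the Jacobian of these three moments with respect to log-scale, $g$ and $\tau$. It is triangular with diagonal $(2,3,3)$, so $\mathcal I$ is nonsingular. The variable defining $\omega$ has covariance one with the first entry of $\mathbf s$, so $\omega\ge1/\mathcal I_{11}$.

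At $\theta=0$ we have $\mathbf s=(He_2,He_3/2,He_4/8)'$, so $\lambda_2(0)=\lambda_3(0)=0$. Since $f(-x;g,\tau)=f(x;-g,\tau)$, the function $\lambda_2$ is odd in $g$ and $\lambda_3$ is even. Thus $\lambda_2=O(|g|)$ and $\lambda_3=O(g^2+\tau)=O(\tau)$. ∎

Let $P$ be the law of $\varepsilon_t$ and $A=\operatorname{diag}(a_1,\dots,a_n)$. In the coordinates $x=B_0^{-1}u$ and $W=B^{-1}B_0$, with rows $W_j$, the log-likelihood is

$$m(x;W,\theta)=\log|\det W|+\sum_j\log f(W_jx;\theta_j).$$

It is unchanged by *relabeling*, that is, by permuting the pairs $(W_j,\theta_j)$ and changing the sign of $(W_j,g_j)$.

Let $\mathcal H$ be the class of functions whose derivatives of order at most $n+1$ are bounded by $(1+|x|)^{c_0}$. For a signed measure $\nu$, put $\|\nu\|_{\mathcal H}=\sup_{h\in\mathcal H}|\nu h|$. Only finitely many families of functions are integrated against such measures below. We fix $c_0$ so large that $|\nu h|\le Ct\|\nu\|_{\mathcal H}$ whenever one of them has size $t$.

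The next lemma is a likelihood analogue of the gap-free tensor perturbation bounds of Auddy and Yuan (2020).

**Lemma B.2** (Global bound). *Let $B_0\in\mathcal B$ and $\theta_0\in\Theta^n$. Let $\mathbb Q$ be a probability measure and $\delta=\|\mathbb Q-P\|_{\mathcal H}$. After relabeling, every maximizer of $\mathbb Qm(\cdot;W,\theta)$ satisfies*

$$d:=\|W'W-I\|+\|(W-I)A\|+\|A(W-I)\|+|\theta-\theta_0|\le C\delta .$$

*Proof.* Let $H$ be the Hellinger distance between $P$ and the fitted law $e^m$. We first show that $d\le CH$ after relabeling. By compactness we may assume that $H$ is small.

By Cauchy–Schwarz, the moments of order at most four of the two laws differ by $O(H)$, and hence so do their cumulants. Under the fitted law, $z=Wx$ has independent standardized components. Comparing covariances gives $\|W'W-I\|=\|WW'-I\|=O(H)$.

For $i\ne k$, the joint cumulants of $(z_i,z_k,x_j)$ and $(z_i,z_k,x_j,x_j)$ vanish under the fitted law. Under $P$ they equal $W_{ij}W_{kj}c_r(\theta_{0j})$ for $r=3,4$. Hence $a_j|W_{ij}W_{kj}|=O(H)$.

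Each column of $W$ has norm $1+O(H)$. So if $a_j>KH$, column $j$ is within $CH/a_j$ of a signed coordinate vector. For a large constant $K$, near-orthogonality makes these coordinates distinct. Relabel so that the vector for column $j$ is $e_j$. Then $(W-I)A=O(H)$, the bound being trivial for the columns with $a_j\le KH$. Next,

$$(W'-I)A=(W'W-I)A-W'(W-I)A=O(H).$$

Finally, $c_r(\theta_i)=\sum_jW_{ij}^rc_r(\theta_{0j})+O(H)=c_r(\theta_{0i})+O(H)$, so $|\theta-\theta_0|=O(H)$ by (2.2). This proves $d\le CH$.

Put $m_0=m(\cdot;I,\theta_0)$. The function $\log f(\cdot;\theta)-\log f(\cdot;0)$ has size $|\theta|$, and the Gaussian part of $m$ depends only on $W'W$. Therefore $m-m_0$ has size $d$. At a maximizer $\mathbb Q(m-m_0)\ge0$, so

$$cd^2\le H^2\le P(m_0-m)\le(\mathbb Q-P)(m-m_0)\le C\delta d.\qquad∎$$

We next expand in multiplicative coordinates, as is customary in independent component analysis (Cardoso and Laheld, 1996). Let $\mathcal J_0=\mathcal J(\theta_0)$ and $\|X\|_a=\|X+X'\|+\|AX\|$. For $i\ne j$ put $a_{ij}=\max\{a_i,a_j\}\ge\kappa$. By (2.4) and Lemma B.1,

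$$|\mathcal J_0^{1/2}\operatorname{vec}X|\asymp\|X\|_a,\qquad\|XA\|\le C\|X\|_a,\qquad\|X\|\le C\|X\|_a/\kappa. \tag{B.1}$$

**Lemma B.3** (Local expansion). *Let the process belong to $\mathcal P$, with $\kappa>0$. There is a function $\xi$ of size one, with $P\xi=0$, $P\xi\xi'=I_{n^2}$ and $P\nabla\xi=0$, for which the following holds. If $\mathbb Q$ has mean zero and $\delta\le c\kappa$, every normalized maximizer has $W=e^{-X}$, where*

$$\|X\|_a+|\theta-\theta_0|\le C\delta,\qquad|\mathcal J_0^{1/2}\operatorname{vec}X-\mathbb Q\xi|\le C\delta^2/\kappa .$$

*Proof.* Write $\nu=\mathbb Q-P$ and $\varrho=\delta^2/\kappa$. A subscript $i$ on $\eta$, $\iota$ or $\mathbf s$ means evaluation at $x_i$ and $\theta_{0i}$. Put $\varphi_i=x_i+\eta_i$.

*Step 1: coordinates.* By Lemma B.2, all columns of $W-I$ are $O(\delta/\kappa)$, except possibly the column $j$ with the smallest $a_j$. Near-orthogonality gives $We_j=\pm e_j+O(\delta/\kappa)$. If the sign is negative, then $a_j=O(\delta)$, and changing the sign of row $j$ preserves $d=O(\delta)$.

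Thus $W-I=O(\delta/\kappa)$. For small $c$, the matrix $B$ lies in $\mathcal O\cap\operatorname{int}\mathcal B$, and the series $X=-\log W$ gives $\|AX\|=O(\delta)$. For bounded $X$,

$$e^{X'}e^X-I=\int_0^1e^{tX'}(X+X')e^{tX}dt=X+X'+O(\|X\|\,\|X+X'\|). \tag{B.2}$$

Applied to $-X$, this gives $\|X+X'\|=O(\delta)$.

*Step 2: a general expansion.* The function $\sigma(x)=x'Xx-\operatorname{tr}X+\sum_i\eta_i(Xx)_i$ has size $\|X\|_a=O(\delta)$. Integration by parts gives $P[\nabla h'Xx]=P[h\sigma]$. For $h_u(x)=h(e^{-uX}x)$ we have $\partial_uh_u=-\nabla h_u'Xx$, and hence $\partial_uPh_u=-P[h_u\sigma]$. If $h$ has size $t$, then $h_u-h$ has size $t\delta/\kappa$ for $0\le u\le1$. Therefore

$$\mathbb Q[h(Wx)]=Ph+\nu h-P[\nabla h'Xx]+O(t\varrho), \tag{B.3}$$

and each of the two middle terms is $O(t\delta)$.

*Step 3: off-diagonal entries.* With $z=Wx$, the first-order conditions are $\mathbb Q[z_iz_j]+\mathbb Q[\eta(z_i;\theta_i)z_j]=0$ for $i\ne j$. By (B.3) and Lemma B.1(b),

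$$\mathbb Q[z_iz_j]=\nu[x_ix_j]-X_{ij}-X_{ji}+O(\varrho),$$

$$\mathbb Q[\eta(z_i;\theta_i)z_j]=\nu[\eta_ix_j]-\iota_iX_{ij}+O(a_{ij}\varrho).$$

In the second line, $h=\eta(x_i;\theta_i)x_j$ has mean zero and size $a_{ij}$, and replacing $\theta_i$ by $\theta_{0i}$ in the middle terms costs $O(\delta^2)=O(a_{ij}\varrho)$. We use the condition for $(i,j)$ and its difference from the condition for $(j,i)$, in which $\mathbb Q[z_iz_j]$ cancels exactly:

$$L_1:=(1+\iota_i)X_{ij}+X_{ji}=\nu[\varphi_ix_j]+O(\varrho),$$

$$L_2:=\frac{\iota_iX_{ij}-\iota_jX_{ji}}{a_{ij}}=\nu\Big[\frac{\eta_ix_j-\eta_jx_i}{a_{ij}}\Big]+O(\varrho).$$

Both integrands have size one. The system is solved by

$$X_{ij}=\frac{\iota_jL_1+a_{ij}L_2}{\iota_i+\iota_j+\iota_i\iota_j},\qquad X_{ij}+X_{ji}=L_1-\iota_iX_{ij}.$$

The denominator is of order $a_{ij}^2$, so the solution map is bounded in $\|\cdot\|_a$. Hence this pair of entries equals $\nu(\psi_{ij},\psi_{ji})$ up to $O(\varrho)$ in that norm, where

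$$\begin{pmatrix}\psi_{ij}\\\psi_{ji}\end{pmatrix}=J_{ij}^{-1}\begin{pmatrix}\varphi_ix_j\\\varphi_jx_i\end{pmatrix},\qquad J_{ij}=\begin{pmatrix}1+\iota_i&1\\1&1+\iota_j\end{pmatrix}.$$

Measured in the same norm, $(\psi_{ij},\psi_{ji})$ has size one.

*Step 4: diagonal entries.* Put $\zeta=\mathbb Q\,\mathbf s(z_i;\theta_i)$. By (B.3) and the information identity,

$$\zeta=\nu\mathbf s_i-\mathcal I(\theta_{0i})\,(X_{ii},\,g_i-g_{0i},\,\tau_i-\tau_{0i})'+O(\varrho)=O(\delta).$$

The constraint $\tau_i\le\bar\tau$ is slack. The Kuhn–Tucker conditions thus give $\zeta=t(0,2g_i,-\bar c)'$ with $t=O(\delta)$, and $t=0$ unless $g_i^2=\bar c\tau_i$. In the latter case,

$$\bar c\,\tau_{0i}-C\delta\le g_i^2\le c_\circ\tau_{0i}+C\delta,$$

so $\tau_{0i}$, $g_{0i}^2$ and $g_i^2$ are all $O(\delta)$. In either case, Lemma B.1(c) gives $\lambda'\zeta=O(\delta^2)$ for $\lambda=\lambda(\theta_{0i})$. Since $\nu x_i=0$, we obtain $X_{ii}=\nu\psi_{ii}+O(\varrho)$, where $\psi_{ii}=\lambda'\mathbf s_i-x_iP\lambda'\partial_x\mathbf s_i$.

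*Step 5: covariance.* We have $P\psi=0$ and $P\nabla\psi=0$. The pair $(\varphi_ix_j,\varphi_jx_i)$ has covariance $J_{ij}$, and it has conditional mean zero when either $x_i$ or $x_j$ is integrated out. Distinct pairs and diagonal entries are therefore uncorrelated, and $\operatorname{Var}(\operatorname{vec}\psi)=\mathcal J_0^{-1}$. Take $\xi=\mathcal J_0^{1/2}\operatorname{vec}\psi$ and use (B.1). ∎

To control remainders without logarithmic losses, we split the bootstrap sample. Call $R=R_1+R_2$ *split* if:

- $R_1\ge0$ depends only on the data and the first $\lfloor L/2\rfloor$ blocks;
- $R_2\ge0$ depends only on the data and the remaining blocks;
- every moment of $R$ is bounded uniformly in $T$.

We write $O_s(t)$ for a quantity bounded by $t$ times a split variable. Such bounds can be added and multiplied. By Minkowski's inequality, they can also be summed with summable deterministic weights.

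Let $\mathbb Q_T$ and $\mathbb Q_T^*$ be the empirical laws of $B_0^{-1}\hat u_t$ and $B_0^{-1}\hat u_t^*$. Both have mean zero. Put $\tilde h(x)=h(x)-x'P\nabla h$.

**Lemma B.4** (Residuals). *There is a split $R$ such that, on $\{R\le\sqrt T\}$,*

$$\|\mathbb Q_T^*-P\|_{\mathcal H}\le R/\sqrt T,\qquad\sup_{h\in\mathcal H}\Big|\mathbb Q_T^*h-T^{-1}\sum_t\tilde h(\varepsilon_{I_t})\Big|\le R/T .$$

*The same holds for $\mathbb Q_T$, with $t$ in place of $I_t$.*

*Proof.* Let $\mathbb H$ be the Hilbert space of functions $h$ such that $h/\varpi$ lies in the Sobolev space $H^n(\mathbb R^n)$, where $\varpi=(1+|x|^2)^{c_0+n}$. The members of $\mathcal H$ and their first derivatives form a bounded subset of $\mathbb H$. By Sobolev's inequality, the functional $F(x):h\mapsto h(x)-Ph$ has norm at most $C\varpi(x)$ in the dual space $\mathbb H'$. We claim that, for any deterministic set $S$ of dates and any $j\ge1$,

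$$\sum_{t\in S}F(\varepsilon_{I_t})\otimes\mathbf Y_{I_t}=O_s(|S|^{1/2}),\qquad\sum_{t\in S,\,t>j}F(\varepsilon_{I_t})\otimes\varepsilon_{I_{t-j}}=O_s(\sqrt T+j). \tag{B.4}$$

Treat the two halves separately and condition on the indices. Let $N_s=\#\{t:I_t=s\}$. Grouped by the value of $I_t$, the first sum is a martingale. By (R1), its $L^m$ norm is at most $C(\sum_{t\in S}N_{I_t})^{1/2}$. Given the block containing $t$, the count $N_{I_t}-1$ is a sum of independent indicators with total mean at most two. Its moments are therefore bounded, which proves the first claim.

In the second sum, the terms with $I_t>I_{t-j}$ form a martingale when grouped by the larger index, and so do those with $I_t<I_{t-j}$. Applying (R1) to these martingales, and again to the sums within each increment, gives the bound $C(\sum_sN_s^2)^{1/2}$, whose moments are of order $\sqrt T$. Given the earlier blocks, a block contains a tie $I_t=I_{t-j}$ with probability at most $\ell/(T-\ell+1)$. The number of such blocks is dominated by a binomial variable with bounded mean, so ties contribute $O(\ell)$ in $L^m$. At most $j$ pairs straddle the halves, and each is $O_s(1)$. This proves (B.4). The same bounds hold with $I_t=t$.

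Now expand $\mathbf Y_t$ in its moving average form, whose coefficients decay geometrically. Since $\mathbb H$ contains the quadratic polynomials and $\mathbf Y_t$ contains a constant, (B.4) gives

$$T^{-1}\sum\mathbf Y_t\mathbf Y_t'=\Gamma(\Pi)+O_s(T^{-1/2}).$$

Here $\Gamma(\Pi)$ is the stationary second moment matrix, which is uniformly positive definite. Enlarging $R$ as needed, on $\{R\le\sqrt T\}$ we get $\hat\Pi-\Pi=O_s(T^{-1/2})$, and $\hat\Pi$ lies in a fixed compact set of stable matrices.

The residuals sum to zero, so $\bar u_j=O_s(\ell/T)$. With $j(t)$ the position of $t$ in its block,

$$u_t^*=B_0\varepsilon_{I_t}-(\hat\Pi-\Pi)\mathbf Y_{I_t}-\bar u_{j(t)}=B_0\varepsilon_{I_t}+O_s(T^{-1/2}),$$

with moment bounds uniform in $t$. Inserting this in the moving average form of $\mathbf Y_t^*$ and using (B.4) gives $\mathbf Y_t^*=O_s(1)$ and

$$T^{-1}\sum F(\varepsilon_{I_t})\otimes\mathbf Y_t^*=O_s(T^{-1/2}),\qquad T^{-1}\sum\mathbf Y_t^*\mathbf Y_t^{*\prime}=\Gamma(\hat\Pi)+O_s(T^{-1/2}).$$

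It follows that $\hat\Pi^*-\hat\Pi=O_s(T^{-1/2})$.

Finally, $\mathbb Q_T^*h=\mathbb Q_T^*\tilde h$, and

$$\hat u_t^*=B_0\varepsilon_{I_t}-(\hat\Pi-\Pi)\mathbf Y_{I_t}-(\hat\Pi^*-\hat\Pi)\mathbf Y_t^*-\bar u_{j(t)}.$$

Expand $\tilde h$ around $\varepsilon_{I_t}$. The second-order term is $O_s(1/T)$. Since $\nabla\tilde h(x)=F(x)\nabla h$, the first-order terms in $\mathbf Y_{I_t}$ and $\mathbf Y_t^*$ are $O_s(1/T)$ as well. For the term in $\bar u_{j(t)}$, apply (B.4) to the dates in each of the $\ell$ positions. This gives $O_s(T^{-1}\cdot\ell\cdot(\ell/T)\cdot\sqrt L)=O_s(1/T)$, because $\ell=O(T^{1/3})$.

This proves the second assertion, and the first follows from it and (B.4). The argument for $\mathbb Q_T$ is the same with fewer terms. ∎

Define

$$Z^*=T^{-1/2}\sum_s(N_s-\mathbb EN_s)\xi(\varepsilon_s),\qquad\beta=T^{-1/2}\sum_s(\mathbb EN_s-1)\xi(\varepsilon_s),\qquad\bar Z=T^{-1/2}\sum_s\xi(\varepsilon_s).$$

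We have $\mathbb EN_s\le T/(T-\ell+1)$, with equality for $\ell\le s\le T-\ell+1$. Hence $Z^*=O_s(1)$ and $\beta=O_s(b)$. Define also

$$U=\hat\Sigma^{-1/2}(I\otimes\hat B_T)\mathcal J_0^{-1/2},\qquad q(z)=-\frac{\mathcal J_0^{1/2}\operatorname{vec}(Y'Y)}{2\sqrt T}\quad\text{where }\operatorname{vec}Y=\mathcal J_0^{-1/2}z .$$

By (B.1), the quadratic map $q$ has coefficients $O(v)$. For $z=Z$, the symmetric matrix $\mathbb EY'Y$ has trace $\operatorname{tr}\mathcal J_0^{-1}$. This is at least $c\kappa^{-2}$, as one sees by evaluating (2.4) at an antisymmetric matrix in the plane of the two most Gaussian shocks. Since $\|\cdot\|_a\ge\|\cdot\|$ on symmetric matrices,

$$|\mathbb Eq(Z)|\ge cv. \tag{B.5}$$

**Lemma B.5** (The statistics). *Let $w\to0$. Then $U'U=I+O_p(w)$, and $U=U_0+O_p(v)$ for deterministic orthogonal matrices $U_0$. On an event $\mathcal G$ with $\mathbb P(\mathcal G^c)=O(w^m)$ for every $m$,*

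$$\tilde Q(\hat B_T^*)=U(Z^*+\beta)+O_s(w), \tag{B.6}$$

$$Q_T^*=U\{Z^*+\beta+q(Z^*)\}+O_s(w+vw+vb). \tag{B.7}$$

*Moreover, $\tilde Q(B_0)=-U\bar Z+O_p(w)$ and $Q_T=U\{\bar Z-q(\bar Z)\}+O_p(w+vw)$.*

*Proof.* Take $\mathcal G=\{R\le c/w\}$, and put $\delta=R/\sqrt T$ and $\varrho=\delta^2/\kappa$. On $\mathcal G$, Lemma B.3 gives $\hat B_T=B_0e^X$ and $\hat B_T^*=B_0e^{X^*}$.

By Lemma B.1, $|\iota(\hat\theta_i)-\iota_i|\le C\delta a_{ij}$ for $j\ne i$. Thus $\mathcal J(\hat\theta_T)$ lies between $(1\pm C\delta/\kappa)\mathcal J_0$, which proves the claim on $U'U$. By monotonicity of the matrix square root, $\mathcal J(\hat\theta_T)^{1/2}-\mathcal J_0^{1/2}=O_p(w)$. Also $\hat B_T-B_0=O_p(w)$. By (R5), $\hat\Sigma^{-1/2}$ is within $O_p(w)$ of its value at the true parameters. Let $U_0$ be the value of $U$ at those parameters. Since $\|\mathcal J_0^{-1/2}\|\le C/\kappa$, we get $U-U_0=O_p(v)$.

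Put $Y=X^*-X$ and $E=e^{-X}e^{X^*}-I$. Lemmas B.3 and B.4 give

$$\sqrt T\,\mathcal J_0^{1/2}\operatorname{vec}Y=Z^*+\beta+O_s(w).$$

The power series and (B.1) give $E-Y=O(\delta^2/\kappa^2)$, $A(E-Y)=O(\varrho)$ and $AE'E=O(\varrho)$. In particular $\bar E=E$. Two applications of (B.2) give

$$\mathcal C(E)+\mathcal C(E)'=(I+E)'(I+E)-I=Y+Y'+O(\varrho).$$

Hence $\|\mathcal C(E)-Y\|_a=O(\varrho)$, which proves (B.6). Further,

$$E=\mathcal C(E)-\tfrac12Y'Y+O(\delta^3/\kappa^3),$$

which proves (B.7). The last two assertions follow by setting $X^*=0$. ∎

*Proof of Proposition 2.1.* Part (i) follows from Lemmas B.2–B.4, since $\hat B_T-B_0=-\hat B_T(W-I)$. When $\delta>c\kappa$, the bound $O(\delta/\kappa)$ holds by compactness.

For (ii), if $v\to0$, then $Q_T=U_0\bar Z+o_p(1)$ is asymptotically standard normal. Otherwise we may assume that $v\to v_\infty\in(0,\infty]$ and $q/v\to\bar q$, with $\bar q\ne0$ by (B.5). Then $|Q_T|/v$ converges in distribution to $|Z/v_\infty-\bar q(Z)|$.

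If $v_\infty=\infty$, then $|Q_T|\to\infty$ in probability, because $\bar q(Z)\ne0$ almost surely. If $v_\infty<\infty$, the limit of $|Q_T|^2$ has mean $n^2+v_\infty^2\mathbb E|\bar q(Z)|^2>n^2$. In neither case is the limit $\chi^2_{n^2}$. ∎

### B.2. Proof of Proposition 2.2

**Lemma B.6** (The linear term). *Let $w\to0$ and $S^*=UZ^*$.*

*(a) Uniformly over convex sets $S$, $\mathbb P^*(S^*\in S)=\mathbb P(Z\in S)+O_p(b+w)$.*

*(b) For split $R$, $t>0$ and $K\ge0$,*

$$\sup_{j,x}\mathbb P^*(|S_j^*-x|\le tR,\ R\ge K)\le Ct\,\mathbb E^*[R\,\mathbf 1(R\ge K/2)]+O_p(b).$$

*Proof.* The vectors $\ell^{-1/2}\sum_{s=1}^\ell\xi(\varepsilon_{i+s})$ are $\ell$-dependent in $i$, with mean zero, identity covariance and bounded moments. Their empirical first and second moments therefore have errors $O_p(b)$, and their empirical third absolute moment is $O_p(1)$.

Given the data, $Z^*$ is thus a sum of $L$ independent centered terms, with total covariance $I+O_p(b)$ and with third absolute moments summing to $O_p(b)$. The truncated last block contributes only $O_p(b^2)$ to either quantity. Now (R2) gives (a).

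On the event in (b), one of the halves has $R_i\ge K/2$ and $|S_j^*-x|\le2tR_i$. Condition on the blocks of that half. The other half of $S_j^*$ has variance $1/2+o_p(1)$. By (R2), it falls in a given interval of length $4tR_i$ with probability at most $CtR_i+O_p(b)$. Integrating proves (b). ∎

**Upper bound.** We may assume $r_T\to0$. Since $w\le Cv$, (B.7) gives $|Q_T^*-S^*|\le r_TR$ on $\mathcal G$, for a split $R$. There, the events $\{Q_T^*\le x\}$ and $\{S^*\le x\}$ can differ only if $|S_j^*-x_j|\le r_TR$ for some $j$. Lemma B.6 gives $\Delta_T=O_p(r_T)$.

For the lower bound, every subsequence has a further subsequence in one of the following three cases.

**Case 1: $v\to0$.** We have $w/r_T\le\min\{\kappa,\ell^{-1/4}\}\to0$. So on $\mathcal G$,

$$Q_T^*=S^*+D^*+O_s(o(r_T)),\qquad D^*=U\{\beta+q(Z^*)\}=O_s(r_T).$$

Fix $K\ge1$ and let $h(x)=K\tanh(x/K)$. This function is odd and has total variation $2K$, so $|\mathbb E^*h(Q^*_{T,j})|\le2K\Delta_T$. By Taylor's theorem,

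$$\mathbb E^*h(Q^*_{T,j})=\mathbb E^*h(S_j^*)+\mathbb E^*[\partial_xh(S_j^*)D_j^*]+o_p(r_T).$$

Since $|\partial_x^3h|\le C/K^2$, Lindeberg's replacement argument and oddness bound the first term by $K^{-2}O_p(b)$. Since $|\partial_xh-1|\le x^2/K^2$, the second term is $\mathbb E^*D_j^*+K^{-2}O_p(r_T)$. Also $\mathbb E^*q(Z^*)=\mathbb Eq(Z)+O_p(vb)$. Maximizing over $j$ gives

$$2K\Delta_T\ge c\,|\beta+\mathbb Eq(Z)|-K^{-2}O_p(r_T)-o_p(r_T),$$

where the $O_p$ term does not depend on $K$.

As $K$ can be taken large, it remains to show that $|\beta+\mathbb Eq(Z)|/r_T$ is bounded away from zero in probability. If $b/r_T\to0$, this follows from (B.5). Otherwise we may assume $b\ge cr_T$, which forces $\ell\to\infty$. For $s\le\ell/2$ we have $\mathbb EN_s\le1/2+o(1)$, so $\sum_s(\mathbb EN_s-1)^2\asymp\ell$. By (R2), $\beta/b$ is then asymptotically normal with nondegenerate covariance. The probability that it lies in a small ball is therefore small, uniformly in the deterministic center.

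**Case 2: $w\to0$ and $v\to v_\infty\in(0,\infty]$.** Assume again that $q/v\to\bar q$. By (B.7), $|Q_T^*|/v\xrightarrow{d^*}_p|Z/v_\infty+\bar q(Z)|$. As in the proof of Proposition 2.1, the conditional law of $|Q_T^*|^2$ either escapes to infinity or converges to a fixed law other than $\chi^2_{n^2}$. Uniform convergence of distribution functions implies weak convergence, so $\Delta_T$ exceeds a positive constant with probability tending to one.

**Case 3: $T\kappa^2=O(1)$.** We first show that the replications do not concentrate.

**Lemma B.7** (Weak or failed identification). *Let $T\kappa^2=O(1)$. For every $\epsilon>0$ there is $p_\epsilon>0$ such that, with probability at least $1-\epsilon$ for large $T$, the conditional law of $\hat B_T^*$ gives mass at least $p_\epsilon$ to each of two sets at distance at least $c$.*

*Proof.* Let shocks 1 and 2 be the two most Gaussian. Assume that $\theta_0$ converges, and let $P_\infty$ be the limit of $P$. Define the elements of $\mathbb H'$

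$$\mathbb Z^*=T^{-1/2}\sum_s(N_s-\mathbb EN_s)F(\varepsilon_s),\qquad\mathbb Z=T^{-1/2}\sum_s(\mathbb EN_s)F(\varepsilon_s)=O_p(1).$$

Then $\mathbb Z^*\xrightarrow{d^*}_p\mathbb G$, the centered Gaussian element with $\operatorname{Var}(\mathbb Gh)=\operatorname{Var}_{P_\infty}h$. Finite-dimensional convergence follows from the moment calculations in Lemma B.6. For tightness, take an orthonormal basis $(h_k)$ of $\mathbb H$. Since $\sum_kh_k^2\le C\varpi^2$, dominated convergence gives

$$\sup_T\,\mathbb E\sum_{k>k_0}(\mathbb Z^*h_k)^2\le C\int e^{-c|x|}\sum_{k>k_0}h_k(x)^2dx\to0\qquad(k_0\to\infty).$$

Let $P_\circ$ be obtained from $P$ by making the first two shocks Gaussian, so that $\sqrt T\|P-P_\circ\|_{\mathcal H}=O(1)$. For a unit vector $u$ in their plane and $K>0$, let $P_u$ have density $f(u'x;0,K/\sqrt T)/f(u'x;0,0)$ with respect to $P_\circ$. This is a member of the model, with $B_0$ rotated in that plane. Uniformly on $\mathcal H$,

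$$\sqrt T(P_u-P_\circ)h\to K\mu_uh,\qquad\mu_uh=P_\infty[h\,He_4(u'x)]/8 .$$

The functional $\mu_u$ vanishes on linear functions and belongs to the Cameron–Martin space of $\mathbb G$. By (R4), the event $\|\mathbb Z^*-K\mu_u\|<1$ has conditional probability bounded away from zero, with probability tending to one. By Lemma B.4, uniformly on $\mathcal H$,

$$\sqrt T(\mathbb Q_T^*-P_u)h=(\mathbb Z^*-K\mu_u)\tilde h+\mathbb Z\tilde h+\sqrt T(P-P_\circ)h+o_p(1).$$

Hence there is a constant $K'$, depending on $\epsilon$ but not on $K$, with the following property. With probability at least $1-\epsilon$ for large $T$, the event

$$\sqrt T\|\mathbb Q_T^*-P_u\|_{\mathcal H}\le K'$$

has conditional probability bounded away from zero, both for $u=e_1$ and for $u=(e_1+e_2)/\sqrt2$.

On this event, apply Lemma B.2 in rotated coordinates, with $P_u$ as the true law. The matrix $\hat B_T^{*-1}B_0$ is orthogonal up to $o(1)$ and has a row within $CK'/K$ of $\pm u'$. Choose $K$ much larger than $K'$. The two directions have inner product $1/\sqrt2$, so they cannot both be close, up to sign, to rows of one nearly orthogonal matrix. The two resulting sets of values of $\hat B_T^*$ are therefore at distance at least $c$. ∎

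We combine this with an elementary fact.

*Consider random vectors $G$ with $|G|\le C$ that give mass at least $p_\epsilon$ to each of two sets at distance at least $c$. Over all such $G$, square matrices $N$ and vectors $g$, the Kolmogorov distance between $N(G-g)$ and $Z$ is bounded away from zero.*

Suppose instead that $N_k(G_k-g_k)$ converges in distribution to $Z$. If the smallest singular value of $N_k$ were bounded along a subsequence, a unit linear combination of $N_k(G_k-g_k)$ would be confined to an interval of bounded length. This is incompatible with a normal limit. Hence $N_k^{-1}\to0$ and $G_k-g_k\to0$ in probability, which contradicts the separation.

Applying the fact to $G=\operatorname{vec}\hat B_T^*$, given the data, completes Case 3 and the proof. ∎

### B.3. Proof of Proposition 3.1

As in Cavaliere et al. (2025), write

$$\mathbb D_{T,M}=\sqrt M(\hat G^*_{T,M}-\hat G_T^*)+\sqrt M(\hat G_T^*-\Phi). \tag{B.8}$$

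By (R3), the first term is $O_p(1)$, and it converges conditionally to $\mathbb B$ whenever $\Delta_T\to0$ in probability. The second term has norm $\sqrt M\Delta_T$. Since $M\to\infty$, the quantity $Mr_T^2$ tends to zero or to infinity exactly when $\Lambda_T$ does. Proposition 2.2 now gives (i), (ii) and the second half of (iii).

Suppose finally that $\mathbb D_{T,M}\xrightarrow{d^*}_p\mathbb B$. Then $\Delta_T\to0$ in probability, so the first term of (B.8) has the same limit. Evaluate both processes at a data-dependent point $x$ with $|\hat G_T^*(x)-\Phi(x)|\ge\Delta_T/2$. Evaluation is 1-Lipschitz, so the conditional laws of the two values approach the same centered normal law. Their difference is a function of the data and must therefore tend to zero. Thus $\sqrt M\Delta_T\to0$ in probability, and Proposition 2.2 gives $\Lambda_T\to0$. ∎

### B.4. Proof of Proposition 3.2

Take a sequence in $\mathcal P$ with $\sqrt Mv\to t\in[0,\infty]$. For (3.1) it suffices to show that $\mathbb P^*(\phi_{T,M}=1)$ converges in probability to a constant along a subsequence. If $t=0$, Proposition 3.1(i) gives the limit $\alpha$. If $t=\infty$, then $\kappa\to0$ because $M/T\to0$, and Proposition 3.1(ii) gives the limit one.

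Let $0<t<\infty$. Then $v\to0$ and $b+w=o(v)$. Along a subsequence, $U_0q(U_0'\,\cdot)/v$ converges to a deterministic quadratic map $\pi$. By Lemma B.5 there is a split $R$ such that, on $\mathcal G$,

$$|Q_T^*-S^*-v\pi(S^*)|\le\epsilon_TvR,\qquad|S^*|+|\pi(S^*)|+1\le R,$$

where $\epsilon_T=o_p(1)$ depends only on the data. We claim that

$$\sup_x\big|\hat G_T^*(x)-\mathbb P(Z+v\pi(Z)\le x)\big|=o_p(v). \tag{B.9}$$

Fix $K\ge1$. Choose a function $\pi_K$ that vanishes outside $[-K,K]^{n^2}$ and that, inside this cube, is constant on the cells of a finite grid and within $1/K$ of $\pi$. We compare the events $\{Q_T^*\le x\}$ and $\{S^*+v\pi_K(S^*)\le x\}$ on $\mathcal G$, assuming as we may that $\epsilon_T\le K^{-2}$.

On $\{R\ge K\}$, they differ only if $|S_j^*-x_j|\le2vR$ for some $j$. By Lemma B.6(b), this has conditional probability $K^{-1}O_p(v)+o_p(v)$.

On $\{R<K\}$, they differ only if some coordinate of $S^*+v\pi_K(S^*)-x$ is within $2v/K$ of zero. For each coordinate, this restricts $S^*$ to a union of a fixed number of rectangles. For large $T$, at most two adjacent layers of cells contribute, so the union has Gaussian measure at most $Cv/K$. By Lemma B.6(a), its conditional probability is at most $Cv/K+o_p(v)$.

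The event $\{S^*+v\pi_K(S^*)\le x\}$ also restricts $S^*$ to a fixed number of disjoint rectangles. Lemma B.6(a) therefore gives, uniformly in $x$,

$$\hat G_T^*(x)=\mathbb P(Z+v\pi_K(Z)\le x)+K^{-1}O_p(v)+o_p(v).$$

The same comparison applies to $Z+v\pi(Z)$, on writing $Z$ as a sum of two independent halves. Letting $K\to\infty$ proves (B.9).

For small $v$, the map $y\mapsto y+v\pi(y)$ is a diffeomorphism on the ball $|y|\le\log(1/v)$, whose complement has Gaussian measure $o(v)$. Let $f_Z$ be the density of $Z$. By a change of variables, the law of $Z+v\pi(Z)$ is within $o(v)$ in total variation of the signed measure with density $f_Z-v\operatorname{div}(\pi f_Z)$. Hence $\sqrt M(\hat G_T^*-\Phi)\to tD$ uniformly in probability, where

$$D(x)=\mathbb E\big[\mathbf 1(Z\le x)\{Z'\pi(Z)-\operatorname{div}\pi(Z)\}\big].$$

The expression in braces is a polynomial with mean zero, so $D$ belongs to the Cameron–Martin space of $\mathbb B$. By (R4), $\sup|\mathbb B+tD|$ has no atoms. By (B.8),

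$$\mathbb P^*(\phi_{T,M}=1)\xrightarrow{p}\mathbb P\big(\sup|\mathbb B+tD|>c_{1-\alpha}\big).$$

This is a constant, which proves (3.1).

For (3.2), note that $\mathbb P(Q_T\in S,\phi_{T,M}=0)=\mathbb E[\mathbf 1(Q_T\in S)\,\mathbb P^*(\phi_{T,M}=0)]$. If $v\to0$, use (3.1) and Proposition 2.1(ii), recalling that weak convergence to $Z$ is uniform over convex sets. If $v$ is bounded away from zero, then $t=\infty$ and both terms in (3.2) tend to zero. ∎

### B.5. Proof of Proposition 3.3

(i) By (B.6), $\tilde Q(\hat B_T^*)=S^*+O_s(w+b)$ on $\mathcal G$. The upper bound argument of Appendix B.2 shows that its conditional distribution function is within $O_p(w+b)=o_p(M^{-1/2})$ of $\Phi$. Now use (B.8).

(ii) The map $E\mapsto\bar E$ is the projection onto the ball of radius $1/2$. So $E\mapsto\frac12\bar E'\bar E$ is $\frac12$-Lipschitz, and $\mathcal C$ is bi-Lipschitz. The conclusion of Lemma B.7 therefore passes to the bounded matrix $\mathcal C(\hat B_T^{-1}\hat B_T^*-I)$. By the fact following that lemma, the conditional Kolmogorov distance between $\tilde Q(\hat B_T^*)$ and $Z$ is bounded away from zero in probability. Now use (B.8) again.

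(iii) If $w\to0$, Lemma B.5 gives $|\tilde Q(B_0)|^2=|\bar Z|^2+o_p(1)\xrightarrow{d}\chi^2_{n^2}$. Every sequence in $\mathcal P$ has a subsequence along which either $w\to0$ or (ii) applies. This gives the uniform bound.

(iv) Let $\mathbb P_\circ\in\mathcal H_1$ be obtained by making the two most Gaussian shocks exactly Gaussian, leaving everything else unchanged. The function $\theta\mapsto\int f(\cdot;\theta)\log\{f(\cdot;\theta)/f(\cdot;0)\}$ vanishes at zero and has gradient $O(|\theta|)$, by Lemma B.1. The Kullback–Leibler divergence of the sample under $\mathbb P$ from that under $\mathbb P_\circ$ is therefore $O(T\kappa^2)=O(1)$. For the acceptance event $\mathcal A$ of any test, randomized or not, the data processing inequality gives

$$\mathbb P(\mathcal A)\log\frac1{\mathbb P_\circ(\mathcal A)}\le O(1)+\log2 .$$

Hence $\mathbb P_\circ(\mathcal A)\to0$ implies $\mathbb P(\mathcal A)\to0$. ∎
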